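# CONDITIONS FOR ROOT-n PROPORTION ESTIMATION IN MIXTURES OF SUMS OF BOUNDED VARIABLES OF UNKNOWN SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study univariate mixtures in which each component is the distribution of a sum of independent variables lying in a known bounded interval. Only upper bounds are known for the number of summands and for the number of distinct summand distributions. We assume that the true summand distributions have power-law ends, that enough of the summands are repeated, and that the characteristic functions of the repeated summands of different components have polynomially separated zeros. The last condition holds for almost every choice of scale factors. Under these conditions a minimum distance estimator recovers the mixing proportions at the rate $n^{-1/2}$, and a fraction $\eta$ of arbitrary outliers adds an error $O(\eta)$. No symmetry, common shape, or limit on overlap is assumed. When each component is a sum of a known number of identically distributed variables, a one-step correction is asymptotically normal.

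## 1. Introduction

Crop proportions are commonly recovered from unlabeled satellite measurements by fitting a mixture

$$G=p_1F_1+\dots+p_kF_k, \tag{1.1}$$

in which $F_j$ is the distribution of a feature variable for the $j$th crop. The $p_j$ are the parameters of interest, and the shapes of the $F_j$ are a nuisance.

Woodward, Parr, Schucany and Gray (1983) found that minimum distance (MD) estimation based on normal components tolerates symmetric departures from normality. Skewness is more serious. In a simulation of Woodward, Gunst, Lindsey and Gray (1983) with $\chi^2(9)$ components and $p_1=.50$, the normal-based MD estimates averaged .26, and Weibull-based estimates averaged .42. The question behind these studies is whether the proportions can be estimated at the usual rate, from one univariate sample, when overlapping components have unknown, different and skewed shapes.

Some structure is needed, and their example suggests one. A $\chi^2(9)$ variable is a sum of nine independent terms. Likewise, the usual argument for normality is that a pixel adds up many small contributions. In this report we keep the sum and drop the normal approximation. Each component is a sum of bounded independent variables whose distributions are unspecified. Under three conditions on the true mixture, given in Section 2, we prove that

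$$\max_j|q_j-p_j|\le C\int|\tilde G(u)-G(u)|\,du \tag{1.2}$$

for **every** mixture $\tilde G$ in the model, after its proportions $q_j$ are relabeled. The constant depends on $G$, but $\tilde G$ need not satisfy the conditions. Root-$n$ consistency and robustness of the MD estimator follow. For two components whose summands are identically distributed and span the allowed interval, nine summands are enough.

Earlier root-$n$ results use other information. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) took the components to be translates of one unknown symmetric distribution. Butucea and Vandekerkhove (2014) obtained asymptotically normal estimators for two such components. Hall and Zhou (2003) estimated, and Vandermeulen and Scott (2019) identified, mixtures of arbitrary shapes from several conditionally independent measurements on each unit. Those measurements must be observed individually, whereas we observe only their sum.

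For a single measurement without symmetry, the closest result known to us is that of Fraiman, Moreno and Ransford (2024). They deduced from Borel's theorem that distributions with entire, zero-free characteristic functions are linearly independent. This gives identifiability but no rate, and the gap can be large. Tai and Aragam (2023) exhibit an identifiable nonparametric mixture whose components cannot be learned at any polynomial rate.

Our proof draws on several known ideas. The use of Wronskians to exclude exact linear relations among high powers is classical; see Cartan (1933), Newman and Slater (1979), and Gundersen and Hayman (2004). The passage to subharmonic limits follows Eremenko and Sodin (1992). Our use of separated zeros comes from Hörmander (1967) and the theory of deconvolution from several channels. The contribution here is a bound that is linear in the error of an approximate relation, and uniform over an infinite-dimensional class of alternatives.

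## 2. Mixtures of Sums

Fix integers $k\ge2$, $m\ge1$ and $L\ge1$. Let $\mathcal F$ be the class of distributions

$$\nu_1^{*N_1}*\dots*\nu_m^{*N_m},\qquad N_1+\dots+N_m\le L,$$

where the $\nu_t$ are arbitrary distributions on $[-1,1]$ and the $N_t$ are nonnegative integers. The projection model $\mathcal M$ consists of all mixtures of $k$ members of $\mathcal F$, with zero weights allowed. With $m=2$, for example, a component may be a sum of an unknown number of patch reflectances plus one field effect of unrelated distribution.

The true mixture (1.1) belongs to $\mathcal M$ and has all $p_j>0$. We fix a representation of each $F_j$, with summand distributions $\nu_{jt}$, multiplicities $N_{jt}$, and characteristic functions $\varphi_{jt}$. Let $[c_{jt}-\sigma_{jt},c_{jt}+\sigma_{jt}]$ be the smallest closed interval carrying $\nu_{jt}$. Put

$$\Phi_j=\prod_t\varphi_{jt}^{N_{jt}},\qquad \Phi_j^{[h]}=\prod_t\varphi_{jt}^{(N_{jt}-h)_+},\qquad U_j=\Phi_j^{[2k-2]}.$$

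These are entire functions. Consider the following conditions on ends (E), repetition (R), and zeros (Z).

**(E)** At each endpoint $e=c_{jt}\pm\sigma_{jt}$ there are $a>0$, $\alpha\ge0$ and $\delta>0$ such that
$$\nu_{jt}([e-u,e+u])=au^\alpha\{1+O(u^\delta)\}\quad\text{as }u\downarrow0 .$$

**(R)** For each $j$,
$$S_j:=\sum_t(N_{jt}-2k+2)_+\,\sigma_{jt}>m(k-1)(k^2+2k-2).$$

**(Z)** There are $c,M>0$ such that $|\zeta-\zeta'|\ge c(1+|\zeta|)^{-M}$ whenever $U_i(\zeta)=U_j(\zeta')=0$ and $i\ne j$.

Notes:

1) Condition E describes the behavior of a Weibull distribution at its truncation point. It holds for beta distributions, for truncated normal, $t$, gamma and Weibull distributions, and for distributions with finite support. It places no restriction on the interior of the support.

2) For $k=2$, $m=1$ and summands spanning $[-1,1]$, condition R asks for at least nine summands in each component. For any fixed nondegenerate summand distribution it holds once that summand is repeated often enough.

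3) Condition Z involves only summands that occur at least $2k-1$ times. In Section 6 we show that it holds for almost all scale factors, and that it cannot simply be dropped.

## 3. Lower Bounds for Combinations of Characteristic Functions

Write $z=x+iy$. Let $\mathcal B(\sigma)$ be the space of entire functions for which $\|f\|=\sup_x|f(x)|$ is finite and $|f(z)|\le\|f\|e^{\sigma|y|}$. We use the following standard facts (Boas, 1954).

- Indices add under multiplication.
- If $f\in\mathcal B(\sigma)$, then $f'\in\mathcal B(\sigma)$ and $\|f'\|\le\sigma\|f\|$.
- If $f\in\mathcal B(\sigma)$, then $\|f\|\le(\sigma/\pi)^{1/2}\|f\|_{L^2(\mathbb R)}$ whenever the latter norm is finite.

The letter $W$ denotes a Wronskian, and $C$ a constant that may change from line to line.

For the characteristic function $\Phi$ of any member of $\mathcal F$, with a chosen representation, and for $h+r\le h'$,

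$$(\Phi^{[h]})^{(r)}=\Phi^{[h']}V,\qquad V\in\mathcal B(m(h'-h)),\quad\|V\|\le L^r. \tag{3.1}$$

Indeed, the derivative is a sum of at most $L^r$ products, and in each product at most $r$ factors have been differentiated. After $\Phi^{[h']}$ is removed, at most $h'-h$ factors of each type remain. Each of these lies in $\mathcal B(1)$ and has norm at most one.

The first two lemmas are forms of the minimum modulus theorem and of variation of parameters.

**Lemma 1:** Let $T\ge1$. Suppose $f$ is holomorphic with $|f|\le e^T$ on $|w|\le11$, and $\max_{|w|\le1}|f|\ge e^{-T}$. Then, with $C$ absolute:

(a) there are zeros $\zeta_1,\dots,\zeta_q$ of $f$, with $q\le CT$, such that $|f(w)|\ge e^{-CT}\prod_i|w-\zeta_i|$ for $|w|\le3$;

(b) $|f|\ge e^{-CT}$ on some circle $|w|=\rho$ with $2\le\rho\le3$.

**Proof:** Choose $|w_0|\le1$ with $|f(w_0)|\ge e^{-T}$. By Jensen's formula the disc $|w-w_0|<5$ contains at most $2T/\log2$ zeros. Divide $f$ by their Blaschke product for this disc. The quotient $g$ has no zeros there, $|g|\le e^T$, and $|g(w_0)|\ge e^{-T}$. Harnack's inequality gives $T-\log|g|\le18T$ on $|w-w_0|\le4$. On this smaller disc each Blaschke factor has modulus at least $|w-\zeta_i|/9$. This proves (a). Part (b) follows because $\int_2^3\log\big|\rho-|\zeta_i|\big|\,d\rho\ge-2$. ∎

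**Lemma 2:** Let $T\ge1$ and $s\ge2$. Suppose $f_1,\dots,f_s$ are holomorphic and bounded by $e^T$ on $|w|\le12$, and $\max_{|w|\le1}|W(f_1,\dots,f_{s-1})|\ge e^{-T}$. Then there are constants $|c_i|\le e^{CT}$ such that

$$\max_{|w|\le2}\Big|f_s-\sum_{i<s}c_if_i\Big|\le e^{CT}\max_{|w|\le3}|W(f_1,\dots,f_s)|,$$

where $C$ depends only on $s$.

**Proof:** Write $W_i=W(f_1,\dots,f_i)$. By Lemma 1(b), $|W_{s-1}|\ge e^{-CT}$ on a circle of radius between 2 and 3. Near this circle define functions $c_i(w)$ by
$$\sum_{i<s}c_if_i^{(r)}=f_s^{(r)},\qquad 0\le r\le s-2.$$
Differentiation shows that $\sum_ic_i'f_i^{(r)}$ is zero for $r<s-2$ and equals $W_s/W_{s-1}$ for $r=s-2$. Cramer's rule and Cauchy's estimates give $|c_i|\le e^{CT}$ and $|c_i'|\le e^{CT}|W_s|$ on the circle. Take as constants the values of the $c_i$ at one point of the circle. Integrating $c_i'$ gives the bound on the circle, and the maximum principle gives it inside. ∎

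From here through Section 5 we assume E, R and Z. Constants may depend on $k,m,L$ and the true mixture.

**Lemma 3:** There is $\beta\in(0,1)$ such that, with $\omega(z)=(1+|z|)^\beta$,

$$\big|\log|\varphi_{jt}(z)|-\sigma_{jt}|y|+c_{jt}y\big|\le C\omega(z)\qquad\text{if }|y|\ge C\omega(z), \tag{3.2}$$

$$|U_i(z)|+|U_j(z)|\ge\exp\{-L|y|-C\omega(z)\}\qquad\text{for all }z\text{ and }i\ne j. \tag{3.3}$$

**Proof:** Let $y>0$ and let $e_0$ be the left endpoint of $\nu_{jt}$. Put $\Lambda(u)=\nu_{jt}([e_0,e_0+u])$. By E, $\Lambda(u)=au^\alpha+O(u^{\alpha+\delta})$ for all $u>0$. Hence

$$e^{-ie_0z}\varphi_{jt}(z)=-iz\int_0^\infty e^{izu}\Lambda(u)\,du=a\Gamma(\alpha+1)(-iz)^{-\alpha}+O(|z|\,y^{-\alpha-\delta-1}).$$

Let $\beta_0<1$ be the largest of the ratios $(\alpha+1)/(\alpha+\delta+1)$ over all endpoints. If $y\ge C_0(1+|z|)^{\beta_0}$ with $C_0$ large, the error is at most half the main term. For $y<0$ we use the right endpoint. This proves (3.2) for every $\beta\ge\beta_0$, and also (3.3) in the same region.

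On bounded sets (3.3) holds because $U_i$ and $U_j$ have no common zero. For the remaining $z$, put $\lambda=2C_0(1+|z|)^{\beta_0}$. By Z, the point $z$ is at distance at least $c'(1+|z|)^{-M}$ from all zeros of one of the two functions, say $U_i$. When $|z|$ is large, the estimate just proved applies at $x+i\lambda$. We may therefore apply Lemma 1(a) to $U_i(x+\lambda w)$ with $T=C\lambda$. It gives $|U_i(z)|\ge\exp\{-C\lambda\log(2+|z|)\}$. Any $\beta\in(\beta_0,1)$ will do. ∎

We next examine functions on large discs about real points. Let $x_n$ be real and let $r_n/\omega(x_n)\to\infty$. For a sequence $f=(f_n)$ of entire functions, put

$$f_n^*(w)=f_n(x_n+r_nw),\qquad v_n=r_n^{-1}\log|f_n^*|.$$

We call $f$

- *moderate* if the $v_n$ are locally uniformly bounded above;
- *negligible* if $v_n\to-\infty$ locally uniformly;
- *substantial* if it is moderate and $v_n$ converges almost everywhere to a subharmonic function $v[f]\not\equiv-\infty$.

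A locally upper-bounded sequence of subharmonic functions on a domain either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function (Hörmander, 1983, Theorem 4.1.9). Thus a moderate sequence is negligible or has a substantial subsequence.

Derivatives and moderate multiples of negligible sequences are negligible. Products of substantial sequences are substantial, and their limits add. Adding a negligible sequence to a substantial one does not change its limit. It follows that a moderate sequence is negligible if it is negligible on one disc, or if its product with a substantial sequence is negligible.

Since $\omega(x_n+r_nw)=o(r_n)$ for bounded $w$, (3.2) shows that every fixed product of the $\varphi_{jt}$ is substantial. In particular, for some real $d_j$,

$$v[U_j](w)=S_j|\operatorname{Im}w|-d_j\operatorname{Im}w. \tag{3.4}$$

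Lemma 2 has the following consequence.

(∗) *If $f_1,\dots,f_s$ are moderate and their Wronskian is negligible, then along a subsequence $f_l-\sum_{i<l}c_if_i$ is negligible, for some $l\le s$ and constants $|c_{i,n}|\le e^{Cr_n}$.*

To see this, take the least $l$ for which $W(f_1,\dots,f_l)$ is negligible along some subsequence. If $l=1$ there is nothing more to prove. Otherwise the preceding Wronskian is substantial along a further subsequence, and Lemma 2 applies with $T=Cr_n$. The change of variable multiplies Wronskians only by powers of $r_n$.

Using R, fix $\tau>0$ so small that

$$\kappa:=(k-1)\{m(k^2+2k-2)+\tau\}<\min_jS_j .$$

**Lemma 4:** (a) Let $0\le h\le k$, and let $b_{j,n}\in\mathcal B(m(k^2+h)+\tau)$ have norms at most $e^{Cr_n}$. If $\sum_jb_j\Phi_j^{[h]}$ is negligible, then every $b_j$ is negligible.

(b) $W(\Phi_1,\dots,\Phi_k)$ is not negligible. In particular, the $\Phi_j$ are linearly independent.

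**Proof:** Suppose (a) is false. Among all counterexamples along all subsequences, choose one with the fewest terms. After relabeling, write it as $f_1+\dots+f_s$, where $f_j=b_j\Phi_j^{[h]}$. By minimality we may pass to a subsequence along which all of $b_1,\dots,b_s$ are substantial. Then $s\ge2$.

The Wronskian $W(f_1,\dots,f_{s-1})$ is not negligible, since (∗) would otherwise give a shorter counterexample. By (3.1), each derivative of $f_j$ of order at most $k-2$ is $U_j$ times a member of $\mathcal B(m(k^2+2k-2)+\tau)$. Therefore

$$W(f_1,f_2,\dots,f_{s-1})=D\,U_1\prod_{i=2}^{s-1}U_i,\qquad W(f_s,f_2,\dots,f_{s-1})=\tilde D\,U_s\prod_{i=2}^{s-1}U_i,$$

where $D,\tilde D\in\mathcal B(\kappa)$ have norms at most $e^{Cr_n}$. We may assume that $D$ is substantial. The two Wronskians add up to $W(f_1+\dots+f_s,f_2,\dots,f_{s-1})$, which is negligible. Hence $DU_1+\tilde DU_s$ is negligible.

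We now show that $U_s$ divides $D$ up to a negligible error. Fix a disc $|w|<\rho$, and write $P=U_1^*$ and $Q=U_s^*$. By (3.3), $|P|^2+|Q|^2\ge e^{-Cr_n}$ on the disc, where $C$ may depend on $\rho$. Set

$$A_0=\frac{\bar P}{|P|^2+|Q|^2},\qquad B_0=\frac{\bar Q}{|P|^2+|Q|^2}.$$

Let $\chi$ be the solution of $\bar\partial\chi=A_0\bar\partial B_0-B_0\bar\partial A_0$ given by the Cauchy transform over the disc. Since $A_0P+B_0Q=1$, differentiation shows that $A=A_0+Q\chi$ and $B=B_0-P\chi$ are holomorphic. They satisfy $AP+BQ=1$ and are bounded by $e^{Cr_n}$. Thus

$$(BD^*-A\tilde D^*)\,Q=D^*-A\,(D^*P+\tilde D^*Q),$$

and the last term is negligible on the disc. It follows that $r_n^{-1}\log|BD^*-A\tilde D^*|$ converges almost everywhere to $v[D]-v[U_s]$. By the compactness theorem this difference agrees almost everywhere with a subharmonic function on the disc.

Since $\rho$ is arbitrary, the average of $v[D]-v[U_s]$ over $|w|<\rho$ is finite and nondecreasing in $\rho$. On the other hand, the bound on $D$ and (3.4) give, on the whole plane,

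$$v[D]-v[U_s]\le C-(S_s-\kappa)|\operatorname{Im}w|+d_s\operatorname{Im}w .$$

The averages of the right side tend to $-\infty$. This contradiction proves (a). Part (b) follows from (∗) and from (a) with $h=0$ and constant coefficients. ∎

To turn Lemma 4 into a linear estimate we use a weight $\Omega$. It will be either $|x|^\gamma$ with $\beta<\gamma<1$, or

$$\Omega_*(x)=|x|/\log^2(e+|x|).$$

Both weights are subadditive, and both satisfy $\omega=o(\Omega)$ at infinity.

Ingham (1934) showed the following. If $\theta(x)$ decreases to zero and $\int_1^\infty\theta(x)x^{-1}dx<\infty$, then some symmetric distribution on $[-\tau,\tau]$ has a characteristic function of order $\exp\{-|x|\theta(|x|)\}$. So for each of our weights there are $J\in\mathcal B(\tau)$ and $K$ with

$$J(0)=1,\qquad J(iy)\ge1,\qquad |J(x)|\le Ke^{-2\Omega(x)}. \tag{3.5}$$

**Lemma 5:** For each of these weights there is a constant $C$ with the following property. If $0\le h\le k$, $b_j\in\mathcal B(m(k^2+h))$, and $f=\sum_jb_j\Phi_j^{[h]}$, then

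$$|b_j(x)|\le Ce^{2\Omega(x)}\,\|e^{-\Omega}f\|_{L^2(\mathbb R)}\qquad\text{for all }j\text{ and all real }x .$$

**Proof:** First let $a_j\in\mathcal B(m(k^2+h)+\tau)$ satisfy $\|a_j\|\le K$ and $\max_j|a_j(x_0)|=1$ at a real point $x_0$. We claim that

$$\Big\|\sum_ja_j\Phi_j^{[h]}\Big\|\ge e^{-C\omega(x_0)}. \tag{3.6}$$

If not, there are such functions at points $x_n$ for which the norm is below $\exp\{-n^2\omega(x_n)\}$. With $r_n=n\omega(x_n)$, the sum is negligible but the coefficients are not all negligible. This contradicts Lemma 4(a).

Now let $b(x)=\max_j|b_j(x)|$, which we may assume is not identically zero. Let $x_0$ maximize $e^{-2\Omega}b$, and put $a_j=J(\cdot-x_0)b_j/b(x_0)$. Subadditivity gives $\|a_j\|\le K$. By (3.6),

$$b(x_0)\le e^{C\omega(x_0)}\|J(\cdot-x_0)f\|\le Ce^{C\omega(x_0)}\|J(\cdot-x_0)f\|_{L^2}\le Ce^{C\omega(x_0)+\Omega(x_0)}\|e^{-\Omega}f\|_{L^2}.$$

Multiply by $e^{-2\Omega(x_0)}$. Since $C\omega-\Omega$ is bounded above, the lemma follows. ∎

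Given $\varepsilon\ge0$, call a function $f$ *small* if $f\in\mathcal B(C)$ and

$$|f(x)|\le C\varepsilon\exp(|x|^\gamma)\qquad\text{for real }x.$$

Here $C$ and $\gamma\in(\beta,1)$ may increase finitely many times during an argument. They may not depend on $\varepsilon$ or on the competing mixture from which $f$ is built.

Evaluating $J(\cdot-x)f$ at $x+iy$ and using (3.5), we see that a small function satisfies

$$|f(z)|\le C\varepsilon\exp(|x|^\gamma+C|y|). \tag{3.7}$$

Hence its derivatives are small. So are its products with members of $\mathcal B(C)$ of norm at most $C$. Lemma 5, used with a larger exponent $\gamma$, shows that *if $\sum_jb_j\Phi_j^{[h]}$ is small, then each $b_j$ is small.*

**Lemma 6:** Let $(f_1,\dots,f_s)$ be either $(\Phi_1,\dots,\Phi_k)$ or a single $\varphi_{jt}$. Suppose $f\in\mathcal B(L)$, $\|f\|\le1$, and $W(f_1,\dots,f_s,f)$ is small. Then $f-\sum_ic_if_i$ is small for some constants $c_i$.

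**Proof:** Put $W_0=W(f_1,\dots,f_s)$. For a large enough $C_0$,

$$\max_{|z-x|\le C_0\omega(x)}|W_0(z)|\ge e^{-C_0\omega(x)}\qquad\text{for all real }x. \tag{3.8}$$

Otherwise (3.8) fails with $C_0=n^2$ at points $x_n$, and $W_0$ is negligible for $r_n=n\omega(x_n)$. This contradicts Lemma 4(b) in the first case and (3.2) in the second.

For each integer $l$ put $\lambda_l=C_0\omega(l)$. Apply Lemma 2 in the variable $w=(z-l)/\lambda_l$, with $T=C\lambda_l$. By (3.7), after $\gamma$ is increased, there are constants $c_i(l)$ with

$$\Big|f-\sum_ic_i(l)f_i\Big|\le C\varepsilon\exp(|l|^\gamma)\qquad\text{on }|z-l|\le2\lambda_l .$$

If $C_0$ is large, the discs for $l$ and $l+1$ both contain $|z-l|\le\lambda_l+1$. By (3.8) they then contain a unit disc about a point where $|W_0|\ge e^{-\lambda_l}$. Subtract the two approximations on this unit disc. Cauchy's estimates and Cramer's rule give

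$$|c_i(l+1)-c_i(l)|\le C\varepsilon\exp(|l|^\gamma+C\lambda_l).$$

Summing and increasing $\gamma$ again, we obtain $|c_i(l)-c_i(0)|\le C\varepsilon\exp(|l|^\gamma)$. Since $|f_i|\le1$ on the real line, the constants $c_i(0)$ have the required property. ∎

## 4. Stability of the Mixing Proportions

**Theorem 1:** Suppose $G\in\mathcal M$ has positive proportions and satisfies E, R and Z. There are $C<\infty$ and $\gamma<1$ such that the following holds for every $\tilde G\in\mathcal M$. Let $q_i$ and $\Psi_i$ be the proportions and component characteristic functions in any representation of $\tilde G$ in the model, and let $\varepsilon=\int|\tilde G-G|\,du$. Then, after relabeling,

$$|q_j-p_j|\le C\varepsilon,\qquad|\Psi_j(x)-\Phi_j(x)|\le C\varepsilon\exp(|x|^\gamma)$$

for all $j$ and all real $x$. In particular, the proportions and components of $G$ are identifiable in $\mathcal M$.

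**Proof:** Put $f_j=p_j\Phi_j$ and $f_{k+i}=-q_i\Psi_i$ for $1\le i,j\le k$. We call the indices $1,\dots,k$ *true*. Integration by parts gives $|\sum_af_a(x)|\le\varepsilon|x|$. Hence $\sum_af_a$ and its derivatives are small.

*Step 1: Wronskians of order $k+1$ are small.* Put $R_j=\Phi_j^{[k]}$ and $R_{k+i}=\Psi_i^{[k]}$. By (3.1),

$$(f_a,f_a',\dots,f_a^{(k)})^{\mathsf T}=R_aV_a,$$

where the entries of $V_a$ lie in $\mathcal B(mk)$ and have norms at most $L^k$. For a set $A$ of $k+1$ indices let $\Delta(A)=\det(V_a)_{a\in A}$. It belongs to $\mathcal B(m(k^2+k))$.

The entries of $\sum_aR_aV_a$ are small. For any set $B$ of $k$ indices, form the determinant of this vector with the columns $V_b$, $b\in B$. We find that

$$\sum_{a\notin B}\pm R_a\,\Delta(B\cup\{a\})\quad\text{is small.} \tag{4.1}$$

We show that every $\Delta(A)$ is small, by induction on the number $s\ge1$ of true indices in $A$. Remove one true index from $A$ to obtain $B$. If $s=1$, every index outside $B$ is true. If $s>1$, the terms of (4.1) with $a>k$ involve sets with $s-1$ true indices, and so they are small.

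In either case, the sum of the terms of (4.1) with $a\le k$ is small. Lemma 5 with $h=k$ shows that each of its coefficients is small, and $\pm\Delta(A)$ is one of them. This completes the induction. Taking $A=\{1,\dots,k,k+i\}$, we conclude that $W(\Phi_1,\dots,\Phi_k,q_i\Psi_i)$ is small.

*Step 2: each weighted competing component is close to the span of the true ones.* By Lemma 6 there are constants $c_{ij}$ such that

$$q_i\Psi_i-\sum_jc_{ij}\Phi_j\quad\text{is small.} \tag{4.2}$$

*Step 3: at most one coefficient in (4.2) matters.* The functions $Q_i=\Psi_i/\Psi_i^{[1]}$ and $P_i=\Psi_i'/\Psi_i^{[1]}$ lie in $\mathcal B(m)$ and have norms at most $L$. Hence the operator

$$\mathcal D_if=Q_if'-P_if$$

preserves smallness, and it annihilates $\Psi_i$. By (3.1), $\mathcal D_i\Phi_j=b_{ij}\Phi_j^{[1]}$ with $b_{ij}\in\mathcal B(2m)$. Apply $\mathcal D_i$ to (4.2) and use Lemma 5 with $h=1$. This shows that each $c_{ij}b_{ij}$, and hence each $c_{ij}\mathcal D_i\Phi_j$, is small.

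The functions $Q_i$, $\Psi_i$ and $\Phi_j$ are characteristic functions of distributions on $[-L,L]$. They therefore have modulus at least $1/2$ on $I=[-1/(2L),1/(2L)]$. Dividing by $Q_i\Phi_j$, we obtain

$$|c_{ij}|\max_I\Big|\frac{\Phi_j'}{\Phi_j}-\frac{\Psi_i'}{\Psi_i}\Big|\le C\varepsilon .$$

The $k$ functions $\Phi_j'/\Phi_j$ are distinct on $I$, so their mutual uniform distances are at least some $2\delta>0$. For each $i$, the maximum above is therefore at least $\delta$ for every $j$ except possibly one. Thus there is an index $\pi(i)$ such that $|c_{ij}|\le C\varepsilon$ for $j\ne\pi(i)$. Evaluating (4.2) at zero gives $c_{i\pi(i)}=q_i+O(\varepsilon)$. Consequently

$$q_i(\Psi_i-\Phi_{\pi(i)})\quad\text{is small.} \tag{4.3}$$

*Step 4: conclusion.* Substituting (4.3) into $\sum_af_a$ shows that

$$\sum_j\Big(p_j-\sum_{i:\,\pi(i)=j}q_i\Big)\Phi_j\quad\text{is small.}$$

The $\Phi_j$ are linearly independent on $I$, so each coefficient is at most $C\varepsilon$ in modulus. Suppose $C\varepsilon\le\frac12\min_jp_j$. Then $\pi$ is onto, hence a permutation, and every $q_i\ge\frac12\min_jp_j$. Both inequalities of the theorem follow, the second from (4.3). For larger $\varepsilon$ they hold after $C$ is increased. ∎

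## 5. Asymptotic Results for Minimum Distance Estimation

Let $G_n$ be the empirical distribution function of $X_1,\dots,X_n$. The MD estimator $\hat G$ is a measurable choice of a member of $\mathcal M$ minimizing

$$\int_{-L}^{L}\{G_n(u)-\tilde G(u)\}^2\,du. \tag{5.1}$$

This is the Cramér–von Mises criterion with Lebesgue measure as the integrator. The minimum is attained, since the parameters range over a compact set in the weak topology and (5.1) is continuous in them. Write $\hat p_j$ for the proportions of $\hat G$, labeled as in Theorem 1.

**Theorem 2:** Suppose $G$ satisfies the hypotheses of Theorem 1. Let a random sample of size $n$ be drawn from $G$, and let at most $\eta n$ of the observations then be replaced by arbitrary values. For every $n$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,

$$\max_j|\hat p_j-p_j|\le C\left(\sqrt{\frac{\log(2/\alpha)}{n}}+\eta\right),$$

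where $C$ depends only on $G,k,m$ and $L$.

**Proof:** The Cauchy–Schwarz inequality, the triangle inequality and the definition of $\hat G$ give

$$\int|\hat G-G|\,du\le2\sqrt{2L}\,\|G_n-G\|_{L^2[-L,L]}\le4L\sup_u|G_n(u)-G(u)|.$$

The replacements change $G_n$ by at most $\eta$. Before the replacements, the supremum exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990). Now apply Theorem 1. ∎

Notes:

1) Without outliers, the estimator is strongly consistent. By (3.7) and Cauchy's estimates, each fixed moment of each component is also estimated at the rate $n^{-1/2}$.

2) For uncontaminated data, $k$ need not be known. Theorem 1 shows that mixtures of fewer than $k$ members of $\mathcal F$ stay a fixed distance from $G$. Hence the smallest number of components for which the minimum of (5.1) is below $n^{-1/2}$ equals $k$ with probability tending to one.

For a limiting distribution we restrict the model. Let $m=1$, and suppose every component has exactly $N=L$ summands, with $N$ known. Thus $\Phi_j=\varphi_j^N$. Minimize (5.1) over this submodel, and let $\psi_j$ be the fitted summand characteristic functions. Let $g$, $\hat g$ and $g_n$ be the characteristic functions of $G$, $\hat G$ and $G_n$.

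Put $\mathcal H=L^2(e^{-2\Omega_*(x)}dx)$. Let $\mathcal P$ be the Hilbert space of $k$-tuples of functions in $\mathcal B(2)\cap L^2(\mathbb R)$, with the $L^2$ inner product. Define bounded operators from $\mathcal P$ to $\mathcal H$ by

$$\mathcal Tb=\sum_ib_i\varphi_i^{N-1},\qquad\hat{\mathcal T}b=\sum_ib_i\psi_i^{N-1}.$$

Let $e_j\in\mathcal P$ have $\sin(2x)/(\pi x)$ in position $j$ and zero elsewhere, so that $\langle b,e_j\rangle=b_j(0)$. The one-step estimator is

$$\tilde p_j=\hat p_j+\operatorname{Re}\langle g_n-\hat g,\hat w_j\rangle_{\mathcal H},\qquad\hat w_j=(\hat{\mathcal T}\hat{\mathcal T}^*+n^{-1/8})^{-1}\hat{\mathcal T}e_j .$$

**Theorem 3:** Suppose $G$ lies in this submodel and satisfies the hypotheses of Theorem 1, and let $X_1,\dots,X_n$ be a random sample from $G$. There are bounded continuous functions $\xi_j$, with $\int\xi_j\,dF_i$ equal to one for $i=j$ and zero otherwise, such that

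$$\tilde p_j=\frac1n\sum_{i=1}^n\xi_j(X_i)+o_P(n^{-1/2}).$$

Hence $\sqrt n(\tilde p-p)$ is asymptotically normal, with mean zero and the covariance matrix of $(\xi_j(X_1))_j$. This matrix can be estimated consistently.

**Proof:** Lemma 5 with $h=1$ and $\Omega=\Omega_*$ gives $|b_j(0)|\le C\|\mathcal Tb\|_{\mathcal H}$. By the Riesz representation theorem there is $w_j$ in the closure of the range of $\mathcal T$ such that

$$b_j(0)=\Big\langle\sum_ib_i\varphi_i^{N-1},\,w_j\Big\rangle_{\mathcal H} \tag{5.2}$$

for all $b\in\mathcal P$. Equivalently, $\mathcal T^*w_j=e_j$. Identity (5.2) extends to all $b_i\in\mathcal B(1)$: multiply each $b_i$ by $\sin(\delta x)/(\delta x)$ and let $\delta\to0$.

Define $\xi_j(u)=\operatorname{Re}\langle e^{iu\,\cdot},w_j\rangle_{\mathcal H}$. This function is bounded and continuous. Taking $b_i=\varphi_i$ in one position of (5.2), and zero elsewhere, gives the stated values of $\int\xi_j\,dF_i$.

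Let $\varepsilon=\int|\hat G-G|\,du$, which is $O_P(n^{-1/2})$. By Theorem 1, $f=\varphi_j^N-\psi_j^N$ is small. Therefore

$$\psi_jf'-N\psi_j'f=N(\psi_j\varphi_j'-\psi_j'\varphi_j)\,\varphi_j^{N-1}$$

is small. Lemma 5 shows that $W(\varphi_j,\psi_j)$ is small. Lemma 6, followed by evaluation at zero, shows that $\psi_j-\varphi_j$ is small. In particular $\|\hat{\mathcal T}-\mathcal T\|\le C\varepsilon$.

Put $b_i=(\hat p_i-p_i)\varphi_i+N\hat p_i(\psi_i-\varphi_i)$. Then $b_i\in\mathcal B(1)$ and $b_i(0)=\hat p_i-p_i$. On the real line,

$$\Big|\hat g-g-\sum_ib_i\varphi_i^{N-1}\Big|\le C\sum_i|\psi_i-\varphi_i|^2 .$$

The right side has $\mathcal H$-norm $O(\varepsilon^2)$. By (5.2),

$$\hat p_j-p_j=\langle\hat g-g,w_j\rangle_{\mathcal H}+O(\varepsilon^2). \tag{5.3}$$

Write $\lambda=n^{-1/8}$. Since $w_j$ is orthogonal to the kernel of $\mathcal T^*$, the spectral theorem gives

$$(\mathcal T\mathcal T^*+\lambda)^{-1}\mathcal Te_j=(\mathcal T\mathcal T^*+\lambda)^{-1}\mathcal T\mathcal T^*w_j\longrightarrow w_j .$$

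By the resolvent identity, replacing $\mathcal T$ by $\hat{\mathcal T}$ changes the left side by at most $C\varepsilon/\lambda^2=o_P(1)$. Thus $\hat w_j\to w_j$ in probability. From (5.3),

$$\tilde p_j-p_j=\operatorname{Re}\langle g_n-g,w_j\rangle+\operatorname{Re}\langle g_n-\hat g,\hat w_j-w_j\rangle+O(\varepsilon^2).$$

The first term is $n^{-1}\sum_i\xi_j(X_i)-p_j$. The second is $o_P(n^{-1/2})$, because $\|g_n-\hat g\|_{\mathcal H}=O_P(n^{-1/2})$.

Finally, $\hat\xi_j(u)=\operatorname{Re}\langle e^{iu\,\cdot},\hat w_j\rangle$ converges to $\xi_j$ uniformly in probability. The sample covariance matrix of the $\hat\xi_j(X_i)$ is therefore consistent. ∎

## 6. The Condition on Zeros

Condition Z is the only one of the three that cannot be read directly from the summand distributions. We first show that it rarely fails.

**Theorem 4:** Fix arbitrary summand distributions on $[-1,1]$ and their multiplicities. Modify the summands of component $j$ in one of two ways:

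(a) multiply them by $a_j\in(0,1]$;

(b) replace each $\nu_{jt}(du)$ by the distribution proportional to $e^{\theta_ju}\nu_{jt}(du)$.

Then Z holds for Lebesgue almost every $(a_1,\dots,a_k)$ in case (a), and for almost every $(\theta_1,\dots,\theta_k)$ in case (b). Both operations preserve E, and (b) preserves R.

**Proof:** By Jensen's formula, each $U_j$ has $O(r)$ zeros in $|z|\le r$. It has none near the origin. Operation (a) moves a zero $\zeta'$ of $U_j$ to $\zeta'/a_j$, and operation (b) moves it to $\zeta'+i\theta_j$.

Fix two components $l\ne j$ and the parameter of component $l$. Let $1/a_j$, or $\theta_j$, range over a bounded interval. Consider a zero $\zeta$ of the modified $U_l$. Only $O(1+|\zeta|)$ zeros of $U_j$ can be moved to within $(1+|\zeta|)^{-3}$ of $\zeta$. Each does so for a parameter set of measure $O((1+|\zeta|)^{-3})$.

Since $\sum_\zeta(1+|\zeta|)^{-2}<\infty$, the Borel–Cantelli lemma shows that almost every parameter value produces such an approach for only finitely many $\zeta$. Exact coincidences occur for only countably many values. Fubini's theorem now gives Z with $M=3$.

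For the last assertion, scaling clearly preserves E. Operation (b) leaves supports unchanged, and it multiplies the mass within distance $u$ of an endpoint by a constant times $1+O(u)$. ∎

For example, take two components, each a sum of nine scaled $\chi^2(1)$ variables conditioned to lie in $[0,2]$ and then shifted to $[-1,1]$. Changing the scale of the $\chi^2(1)$ variable is an operation of type (b). Theorems 1–3 therefore apply for almost every pair of scales and every $0<p_1<1$. These components have the same support and may be arbitrarily close to each other. The estimator is not told that the summands are truncated chi-squares.

In contrast, components of identical shape can be harder to separate.

**Theorem 5:** Let $k=2$, $m=1$ and $N\ge15$. The submodel of Theorem 3 contains a mixture $G$ that satisfies E and R but for which (1.2) fails. It also contains mixtures $G^{(n)}$, whose samples of size $n$ are contiguous to those from $G$, such that no estimator of the proportions has error $o_P(n^{-1/4})$ under both $G$ and $G^{(n)}$.

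**Proof:** Put $\delta=1/(4N)$. Let $\nu_1$ be uniform on $[-\frac12,\frac12]$, and let $\nu_2$ be its translate by $\delta$. Let $\mu_2$ be uniform on $[-\frac14,\frac14]$, and let $\mu_1$ be its translate by $(N-1)\delta$. Then $\mu_j\le2\nu_j$, and

$$\mu_1*\nu_1^{*(N-1)}=\mu_2*\nu_2^{*(N-1)}.$$

For $0\le t\le\frac12$ define

$$G_{[t]}=\frac{(\nu_1+t\mu_1)^{*N}+(\nu_2-t\mu_2)^{*N}}{(1+t)^N+(1-t)^N}.$$

This mixture belongs to the submodel, and its proportions are $\frac12\pm\frac N2t+O(t^2)$. The mixture $G=G_{[0]}$ satisfies E. It satisfies R because $(N-2)/2>6$.

The terms linear in $t$ cancel in both the numerator and the denominator. The higher terms of the numerator are dominated by $Ct^2G$. Hence $|dG_{[t]}/dG-1|\le Ct^2$, and (1.2) fails.

Now take $G^{(n)}=G_{[t]}$ with $t=n^{-1/4}$. The likelihood ratio of $n$ observations has second moment at most $(1+C/n)^n$ under $G$, which gives contiguity. An estimator that is within $o_P(n^{-1/4})$ of $\frac12$ under $G$ remains so under $G^{(n)}$. Its error under $G^{(n)}$ is then of exact order $n^{-1/4}$. ∎

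## 7. Concluding Remarks

Under conditions E, R and Z, the skewness bias observed by Woodward, Gunst, Lindsey and Gray can be removed without choosing a family of skewed distributions and without losing the parametric rate. The MD method keeps its resistance to outliers in this setting.

The results have several limits. Boundedness excludes exactly normal and exactly chi-square components. Some restriction on tails is needed, because mixtures of exponential distributions are infinitely divisible (Steutel, 1967). Such a mixture can be split in many ways into components that are sums of any number of terms. We do not know whether condition E can be removed, and we do not claim that the bound in R is the best possible. Asymptotic normality has been proved only for a known number of identically distributed summands, and we make no claim of efficiency.

Finally, the constant in Theorem 1 comes from a compactness argument and may be very large. We have given neither an algorithm for minimizing (5.1) nor simulation results. Both would be needed before the procedure could be recommended for satellite data.
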